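# Optimal forgetting in superposition memory buffers: no monotone neuron beats linear decay on dense codes

Claude

*Autonomous unpublished manuscript*

**Running Title:** Optimal transfer functions for memory buffers

## Abstract

A recurrent network that superposes an endless stream of symbols has to forget. It can do so by linear decay or by a saturating transfer function, and the few transfer functions that have been analyzed perform about as well as decay. Here we ask whether a better one exists. For permutation networks with dense random codes, in the standard model of independent code components, the answer is no. As the network grows, linear decay maximizes the channel capacity over all nondecreasing transfer functions, for every alphabet size. The functions may be steep, multistable or discontinuous, and may be tuned to the network size. The reason is that an order-preserving neuron becomes time-reversible on the time scale of its memory, which confines its forgetting curve below a mixture of exponentials. At any required accuracy, such a buffer holds at most $1/e$ times as many symbols as a network with an external reset. For large alphabets its optimal capacity is $1/(2e\ln 2)\approx 0.27$ bits per neuron. Neither monotonicity nor density can be dropped. In particular, very sparse codes let a monotone transfer function approach $\ln 2\approx 0.69$ bits per neuron without any reset.

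## 1 Introduction

Vector symbolic architectures (VSA) represent symbols by random high-dimensional vectors and represent a sequence by a sum of such vectors, each tagged with its position (Plate, 2003; Kanerva, 2009). Frady, Kleyko and Sommer (2017, 2018) expressed this construction as a recurrent neural network and computed how accurately each symbol can be read back. A network of $N$ linear neurons that is reset and then receives $M$ symbols has signal-to-noise ratio $\sqrt{N/M}$ for each of them.

Without a reset, old symbols have to fade. Frady et al. (2017) studied three such *memory buffers*, built from contracting weights, clipped neurons and tanh neurons. They optimized the one free parameter of each and found similar behavior. This leaves a design question. The transfer function is arbitrary, and a well-chosen one might keep recent symbols at full strength and then discard them quickly. Exponential decay does this badly: it spends signal on symbols that are already safe and on symbols that are already lost. How much can be gained by optimizing the transfer function itself?

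In this study we solve the optimization over all nondecreasing transfer functions in the limit of large networks. For dense codes nothing can be gained. This holds for the channel capacity, for the number of reliably retrievable symbols, and for a general class of criteria that add up a reward for each symbol. For large alphabets, a neuron that reaches the optimum must itself become a linear leaky integrator.

The closest earlier result concerns synapses. Van Rossum, Shippi and Barrett (2012) found that soft bounds on synaptic weights, which forget exponentially, outperform hard bounds by about 18%, and suggested that soft bounds are likely optimal. Our result proves this optimality among all order-preserving update rules. It does not assume that updates are small or smooth, so a diffusion approximation is not available. The main step is to show that order preservation alone forces the long-time dynamics to be reversible.

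Finally, we show where the limit ends. If each code vector has only about $\log_2 D$ active components, with $D$ the alphabet size, a monotone neuron can act as a timer. The buffer then exceeds the dense optimum by a factor of about 2.6.

## 2 Results

### 2.1 Memory buffers with monotone neurons

The network of Frady et al. (2017) receives one of $D$ tokens in each time step, as a one-hot vector $\mathbf a(m)$, and evolves by
$$
\mathbf x(m)=f\big(\lambda \mathbf U\,\mathbf x(m-1)+\mathbf\Phi\,\mathbf a(m)\big). \tag{1}
$$
Here $\mathbf\Phi$ is a random $N\times D$ codebook, $0<\lambda\le1$, and $f$ acts on each component. As in their treatment of nonlinear neurons, $\mathbf U$ is a permutation. To retrieve the token entered $K$ steps ago, one undoes $K$ permutations and selects the code vector with the largest dot product.

#### 2.1.1 Neurons and codes

In coordinates that move with the permutation, each component of (1) is a scalar recursion. We allow the more general form
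$$
x_m=F(x_{m-1},\xi_m). \tag{2}
$$
The inputs $\xi_m$ are independent draws from the distribution of a code component, and $\xi_m$ is independent of the earlier states. We standardize $\xi$ to mean 0 and variance 1. This can be absorbed into $F$ and does not change which dot product is largest.

A *monotone neuron* is a stationary process (2) in which $F$ is nondecreasing in both arguments, together with an output $g(x_m)$, where $g$ is nondecreasing and $0<E\,g(x_0)^2<\infty$. The dot products are taken with the outputs. Network (1) with nondecreasing $f$ is the case $F(x,\xi)=f(\lambda x+\xi)$, $g(x)=x$. We do not require continuity or a unique stationary distribution. The neuron and the code may both depend on $N$.

We call the codes *dense* if one of the following holds.

* **(D1)** $\xi$ takes finitely many values, each with probability at least $p_N$, and $Np_N\to\infty$.
* **(D2)** $\xi$ is Gaussian and $F(x,\xi)=f(\lambda x+\xi)$.

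Condition (D1) covers bipolar codes. It also covers binary codes of vanishing activity, as long as the expected number of active components per code vector grows. Condition (D2) covers the code vectors of holographic reduced representations.

#### 2.1.2 Retrieval accuracy and channel capacity

We work in the independence model on which the theory of Frady et al. (2017) rests. The $N$ components are independent copies of (2), and the $D-1$ distractor code vectors are independent of them and of each other. For a fixed permutation this is an idealization. It is exact for bipolar codes if each input is multiplied component-wise by a fresh random bipolar key.

The signal-to-noise ratio at lag $K\ge0$ is
$$
s(K)=\sqrt N\,\rho(K),\qquad \rho(K)=\frac{E[\xi_{-K}\,g(x_0)]}{\sqrt{E\,g(x_0)^2}}. \tag{3}
$$
It is nonnegative because $g(x_0)$ is nondecreasing in $\xi_{-K}$. The Gaussian theory of Frady et al. (2017) gives the accuracy and the information per item as
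$$
\begin{aligned}
p_{corr}(s)&=\Pr\big(Z_1+s>\max(Z_2,\dots,Z_D)\big),\\
I_D(s)&=p_{corr}\log_2(Dp_{corr})+(1-p_{corr})\log_2\frac{D(1-p_{corr})}{D-1},
\end{aligned} \tag{4}
$$
with independent standard normal $Z_d$. The information per neuron is $N^{-1}\sum_K I_D(s(K))$, and the channel capacity is its supremum. Results 2.2.4 shows when (4) agrees with the actual error probabilities.

More generally, a *merit function* is a bounded, continuous, nondecreasing function $I:[0,\infty)\to[0,\infty)$ for which $c[I]=\lim_{s\to0}I(s)/s^2$ exists and is finite. The function $I_D$ is a merit function, because $p_{corr}$ is smooth and increasing, $p_{corr}(0)=1/D$, and the information has a quadratic minimum at that accuracy. The limit $N\to\infty$ is always taken at fixed $D$ and $I$.

### 2.2 Buffers with dense codes

#### 2.2.1 Forgetting curves of monotone neurons

The linear neuron $x_m=\lambda x_{m-1}+\xi_m$ has $\rho(K)=\lambda^K\sqrt{1-\lambda^2}$. With $\lambda=e^{-\omega/N}$ and $K=\lfloor Nt\rfloor$, its signal-to-noise ratio tends to
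$$
e_\omega(t)=\sqrt{2\omega}\,e^{-\omega t},\qquad \int_0^\infty e_\omega(t)^2\,dt=1. \tag{5}
$$
On this time scale, every monotone neuron produces a combination of these curves.

**Result 1.** *Consider any sequence of monotone neurons with dense codes. Every subsequence has a further subsequence along which $s_N(t)=s(\lfloor Nt\rfloor)$ converges, in $L^2$ on compact subsets of $(0,\infty)$, to*
$$
s_\infty(t)=\int_{(0,\infty)} e_\omega(t)\,d\mu(\omega), \tag{6}
$$
*where $\mu$ is a signed measure of total variation at most 1.*

The proof is in Methods 4.1–4.3. The Markov chain (2) need not be reversible. However, a threshold pulled back through the update maps performs a martingale when its position is measured by stationary probability. With a dense code, any interval that this martingale jumps over is crossed so quickly that it holds no memory for times of order $N$. The remaining motion cannot skip points, and on a line this implies reversibility. The exponentials in (6) then come from the spectral theorem.

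#### 2.2.2 Linear decay maximizes the capacity

The best value of a merit function over the curves (5) is
$$
C[I]=\sup_{\omega>0}\int_0^\infty I(e_\omega(t))\,dt=\sup_{a>0}\ \frac{2}{a^2}\int_0^a I(s)\,\frac{ds}{s}, \tag{7}
$$
where $a=\sqrt{2\omega}$. Letting $a\to0$ shows that $c[I]\le C[I]$.

**Result 2.** *For every merit function and every sequence of monotone neurons with dense codes,*
$$
\limsup_{N\to\infty}\ \frac1N\sum_{K=0}^\infty I(s(K))\le C[I]. \tag{8}
$$
*Linear neurons with suitable $\lambda=\lambda_N$ attain $C[I]$. If $c[I]<C[I]$ and a sequence of neurons attains $C[I]$ as a limit, then its normalized output is within $o(1)$ in mean square of the normalized state of a linear neuron driven by the same inputs.*

Attainment follows from (5) and Fatou's lemma. For the upper bound, Result 1 leaves the possibility that a mixture of time constants beats a single one. The following argument excludes this.

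The curve (6) lies below $r=\int e_\omega\,d|\mu|$. Unless it vanishes, $r$ is smooth and decreases strictly to zero. It is log-convex by the Cauchy–Schwarz inequality, so its local time constant $\tau=-r/r'$ is nondecreasing. For $t_0>0$, let $\mathfrak m$ be the positive measure on $[t_0,\infty)$ with $\mathfrak m([t_0,t])=\tau(t)$. For any continuous $\Psi\ge0$, Tonelli's theorem gives
$$
\int_{t_0}^\infty\Psi(r)\,dt=\int_{t_0}^\infty\Psi(r)\,\frac{-r'}{r}\,\tau\,dt=\int \mathfrak m(dt)\int_0^{r(t)}\Psi(s)\,\frac{ds}{s}.
$$
For $\Psi=I$, the inner integral is at most $C[I]\,r(t)^2/2$ by (7). For $\Psi(s)=s^2$ it equals $r(t)^2/2$. Comparing the two and letting $t_0\to0$,
$$
\int_0^\infty I(s_\infty)\,dt\le\int_0^\infty I(r)\,dt\le C[I]\int_0^\infty r^2\,dt. \tag{9}
$$
The last integral is at most 1 by Minkowski's inequality. This handles lags of order $N$. Longer lags and the case of equality are treated in Methods 4.4.

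#### 2.2.3 The cost of operating without a reset

Suppose that retrieval must reach the accuracy $p_{corr}(\sigma)$ for some $\sigma>0$. A reset network then holds $N/\sigma^2$ tokens. For a buffer, apply (8) to a merit function that rises from 0 at $\sigma-\delta$ to 1 at $\sigma$, and let $\delta\to0$. Since $\sup_a 2a^{-2}\ln(a/\sigma)=1/(e\sigma^2)$,
$$
\#\{K:\ s(K)\ge\sigma\}\le(1+o(1))\,\frac{N}{e\,\sigma^2}. \tag{10}
$$
Linear decay with $\omega=e\sigma^2/2$ attains this bound.

The same factor governs the capacity for large alphabets. The reset network has capacity $\sup_s I_D(s)/s^2$. As $D\to\infty$ (Methods 4.5),
$$
C[I_D]\to\frac{1}{2e\ln2}\approx0.265,\qquad \sup_s\frac{I_D(s)}{s^2}\to\frac{1}{2\ln2}\approx0.721,\qquad c[I_D]\to0. \tag{11}
$$

In particular, the last statement of Result 2 applies for all large $D$. As an example, take the clipped neuron with bipolar input. Its state is uniform on $\{-\kappa,\dots,\kappa\}$, so its normalized state is bounded by $\sqrt3$. The normalized state of an optimal linear neuron is asymptotically Gaussian. For these $D$, clipping therefore stays strictly below $C[I_D]$, however $\kappa$ is tuned.

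#### 2.2.4 Validity of the Gaussian accuracy formula

Results 1 and 2 concern the quantities (3) and need no moment assumption beyond finite variance. One further assumption transfers them to actual error probabilities.

**Result 3.** *Suppose also that $E\,g(x_0)^4/(E\,g(x_0)^2)^2$ stays bounded. For every $\delta>0$, the actual probability of correct retrieval differs from $p_{corr}(s(K))$ by more than $\delta$ at only $o(N)$ lags.*

The proof is in Methods 4.6. It follows that (10) bounds the number of tokens actually retrieved with the required accuracy, and that $C[I_D]$ bounds the information per neuron computed from the actual accuracies in any window of $O(N)$ lags. The linear neurons in (5) satisfy the assumption.

### 2.3 Buffers that exceed the limit

#### 2.3.1 Monotone neurons with very sparse codes

Condition (D1) asks only that the number of active components grow with $N$. If that number is instead matched to the alphabet, the conclusion fails.

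**Result 4.** *Fix $0<\eta<1$, let $D$ be sufficiently large, and put $k=(1+\eta)\log_2D$. Let code components equal 1 with probability $k/N$ and 0 otherwise. For all large $N$ there is a bounded, continuous, nondecreasing $f$ such that the buffer with $x_m=f(x_{m-1}+\xi_m)$ retrieves each of the last $M\sim N\ln2/k$ tokens with actual probability at least $1-\eta$.*

In this statement $\xi$ is not standardized. Each of these tokens carries at least $(1-\eta)\log_2D-1$ bits. The resulting lower bound on the information approaches $\ln2\approx0.693$ bits per neuron as $D\to\infty$ and then $\eta\to0$.

To prove Result 4, let $M$ be the largest integer with $(1-k/N)^M\ge1/2$, and put $\delta=\eta/4$. For a small $v>0$, choose levels
$$
v_0=-\tfrac14,\qquad v=v_1<v_2<\dots<v_M=(1+\delta)v<\tfrac14 .
$$
Set $f=v_0$ on $(-\infty,v_0]$, $f(v_j)=v_{j-1}$ for $j\ge1$, and $f=v_M$ on $[\frac12,\infty)$, and interpolate linearly. An input 1 sends the neuron to $v_M$, and each input 0 lowers it by one level until it rests at $v_0$. Its state is positive exactly when a 1 arrived in the last $M$ steps, which has probability at most $1/2$.

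At a lag $K<M$, every active component of the stored code vector meets a state of at least $v$. By Chebyshev's inequality, its dot product exceeds $(1-\delta)kv$ except with probability at most $1/(\delta^2k)$.

For the distractors, put $t=\ln2/v_M$ and take $v$ so small that $e^{-t/4}\le1/k$. Then $E\,e^{tx_0}\le1+1/k$. The dot product $H$ of a distractor therefore satisfies $E\,e^{tH}\le(1+1/N)^N\le e$, and
$$
\Pr\big(H\ge(1-\delta)kv\big)\le e\,2^{-k(1-\delta)/(1+\delta)}.
$$
Since $(1+\eta)(1-\delta)>1+\delta$, this is $o(1/D)$ as $D\to\infty$. A union bound over the distractors completes the proof.

#### 2.3.2 Non-monotone neurons with dense codes

Without monotonicity, one real number can store a whole window of bipolar inputs. Let $\Sigma$ be the sum of the last $M$ inputs, and let $n\in\{0,\dots,2^M-1\}$ be their binary encoding. Use the state $x=3(L\Sigma+n)$, with an integer $L\ge2^M$. The number $x+\xi$ determines both $\xi$ and $n$, so the next state is a function $f(x+\xi)$.

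As $L\to\infty$, $s(K)\to\sqrt{N/M}$ for all $K<M$, which is the performance of the reset network. This neuron needs exponential precision. Its purpose is to show that Result 2 requires some restriction on $f$.

## 3 Discussion

### 3.1 Design of memory buffers

With dense codes, the search over monotone transfer functions reduces to the choice of one decay rate in (7). Clipping may still be preferred because it needs few bits per neuron, but reshaping the nonlinearity cannot increase the asymptotic capacity.

Sparsity matters in a buffer, although it cancels from the signal-to-noise ratio of the linear reset network (Frady et al., 2017). A very sparse code gives each neuron about one input per memory span. The neuron can then run through a cycle of a fast rise and a slow descent, and this irreversible cycle measures age. Methods 4.2 shows that no such cycle survives on the time scale $N$ when the code is dense.

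The results are asymptotic and give no rate of convergence. They concern dot-product retrieval of individual tokens in the independence model. They do not cover joint decoding of several tokens, or nonlinear networks whose recurrent matrix mixes the components.

### 3.2 Connections to the literature

Exponential decay and clipping are the classical palimpsest rules for synapses (Mézard, Nadal and Toulouse, 1986; Parisi, 1986). The factor $1/e$ for exponential decay itself is an elementary optimization. What is new in (10) is that it holds for every monotone rule. Fusi and Abbott (2007) and van Rossum et al. (2012) compared families of bounded rules. Their weight-dependent updates have the form (2), with $\xi$ selecting potentiation or depression. Lahiri and Ganguli (2013) bounded memory curves in terms of the number of internal states of a synapse, and Benna and Fusi (2016) realized slowly decaying kernels with several coupled variables. Our bound concerns one ordered variable with any number of states.

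In reservoir computing, the known general constraint is $\sum_K\rho(K)^2\le1$ (Jaeger, 2002; Dambre et al., 2012). It explains why nonlinearity cannot increase the total squared signal, but it permits the rectangular curve of Results 2.3.2. Result 1 also constrains the shape of the curve, and this improves the implied bound $N/\sigma^2$ to the sharp bound (10).

The construction in Results 2.3.1 realizes known ideas with a single transfer function. The constant $\ln2$ is that of Willshaw, Buneman and Longuet-Higgins (1969) and of the Bloom filter (Bloom, 1970). Timers turn a Bloom filter into a sliding-window filter (Zhang and Guan, 2008). The relation between Bloom filters and sparse VSA models is discussed by Thomas, Dasgupta and Rosing (2021) and by Clarkson, Ubaru and Yang (2023).

The proof of reversibility combines several classical ideas. The threshold process is the dual of Siegmund (1976), and its martingale property is in the spirit of Furstenberg (1963). The Wronskian argument is the usual reason why one-dimensional diffusions are symmetric (Itô and McKean, 1965). Passing to the limit at strict maxima is borrowed from the convergence theory of monotone schemes (Barles and Souganidis, 1991).

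## 4 Methods

### 4.1 The neuron in quantile coordinates

#### 4.1.1 Construction

Let $\pi$ be the stationary distribution and $q:(0,1)\to\mathbb R$ its quantile function. For each input value $a$ we construct a nondecreasing map $T_a$ of $(0,1)$ with two properties. First, $q(T_ay)$ is the successor of the state $q(y)$ under input $a$, for almost every $y$. Second, $T_\xi Y$ is uniform when $Y$ is uniform and independent of $\xi$.

Under (D1), let $\pi_a$ be the distribution of $F(x,a)$ for $x\sim\pi$. Since $\pi=\sum_a\Pr(\xi=a)\,\pi_a$, the density $d\pi_a/d\pi$ exists. Let $T_a$ be the quantile function of the probability density $(d\pi_a/d\pi)\circ q$ on $(0,1)$. These densities average to 1, which gives the second property. The functions $q\circ T_a$ and $F(q(\cdot),a)$ are both nondecreasing with distribution $\pi_a$, so they agree almost everywhere.

Under (D2), first replace the state by $u_m=\lambda x_{m-1}+\xi_m$ and the output function by $g\circ f$. Then $u_m=\lambda f(u_{m-1})+\xi_m$, and the stationary distribution has a positive density bounded by 1. Its quantile function $q$ is a bijection onto $\mathbb R$ with $q(\beta)-q(\alpha)\ge\beta-\alpha$ for $\alpha<\beta$. Put $T_ay=q^{-1}(\lambda f(q(y))+a)$.

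In both cases we can work with the stationary chain $Y_m=T_{\xi_m}Y_{m-1}$. The normalized output is $h_N(Y_m)$, where $h_N$ is nondecreasing and $\|h_N\|=1$. Norms and inner products are those of $L^2(0,1)$. Define
$$
P\varphi(y)=E\,\varphi(T_\xi y),\qquad \ell(\varphi)=E[\xi_0\,\varphi(Y_0)].
$$
Both depend on $N$. The operator $P$ preserves monotonicity and is a contraction on every $L^p(0,1)$. Also, $\rho(K)=\ell(P^Kh_N)$.

We will use that $E\,\xi^4=o(N)$. Under (D1) this holds because $\xi^2\le1/p_N$.

#### 4.1.2 Three estimates

Since $\xi_0$ is centered and independent of $Y_{-1}$, we have $\ell(\varphi)=E[\xi_0(\varphi(Y_0)-P\varphi(Y_{-1}))]$. The Cauchy–Schwarz inequality gives
$$
\ell(\varphi)^2\le\|\varphi\|^2-\|P\varphi\|^2\le2\langle\varphi,(1-P)\varphi\rangle. \tag{12}
$$
The two sides of the second inequality differ by $\|(1-P)\varphi\|^2$. Summing the first inequality along an orbit,
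$$
\sum_{K\ge0}\ell(P^K\varphi)^2\le\|\varphi\|^2. \tag{13}
$$

Next let $\varphi$ be nondecreasing. Then so is $P^j\varphi$, and the Hardy–Littlewood rearrangement inequality gives
$$
\|P^j\varphi\|^2=E[\varphi(Y_j)\,P^j\varphi(Y_0)]\le\langle\varphi,P^j\varphi\rangle.
$$
Hence $\|\varphi-P^j\varphi\|^2\le\|\varphi\|^2-\|P^j\varphi\|^2$. Apply this to $\varphi=P^ih_N$ for $i=0,\dots,M-1$. The right-hand sides sum to at most $j$, and the left-hand side is nonincreasing in $i$. Therefore
$$
\|P^Mh_N-P^{M+j}h_N\|^2\le j/M. \tag{14}
$$

### 4.2 Reversibility on long time scales

For $z>0$, let $J$ be an independent geometric time with $\Pr(J=j)=zN^j/(N+z)^{j+1}$ for $j\ge0$. Its mean is $N/z$. Put
$$
R_{N,z}=\big(z+N(1-P)\big)^{-1},\qquad\text{so that}\qquad zR_{N,z}=E\,P^J. \tag{15}
$$

**Lemma.** *Every subsequence has a further subsequence along which $R_{N,z}$ converges strongly on $L^2(0,1)$, for each $z>0$, to a self-adjoint operator $R_z$.*

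Convergence follows from monotonicity. The functions $zR_{N,z}\mathbf 1_{[0,\beta]}$ are monotone with values in $[0,1]$. By Helly's theorem and a diagonal argument, they converge in $L^2$ along a subsequence for all rational $z$ and $\beta$. These indicators span a dense subspace. The bounds $\|R_{N,z}\|\le1/z$ and $\|R_{N,z}-R_{N,z'}\|\le|z-z'|/(zz')$ then give strong convergence for all $z$. The rest of this section proves self-adjointness.

#### 4.2.1 The threshold martingale

For $\beta\in[0,1]$, let $G_a(\beta)$ be the length of the interval $\{y:T_ay\le\beta\}$. Each $G_a$ is nondecreasing and fixes 0 and 1. Stationarity says that $E\,G_\xi(\beta)=\beta$. Thus the chain $B_j=G_{\xi_j}(B_{j-1})$, started at $B_0=\beta$, is a martingale in $[0,1]$. Write $Q$ for its transition operator. Since $\mathbf 1_{[0,\beta]}\circ T_a=\mathbf 1_{[0,G_a(\beta)]}$ almost everywhere, induction gives
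$$
P^j\mathbf 1_{[0,\beta]}=E_\beta\,\mathbf 1_{[0,B_j]}. \tag{16}
$$

For rational $0<\alpha<\beta<1$, define the rate of jumps across $(\alpha,\beta)$ by
$$
n(\alpha,\beta)=\lim_N\ N\Pr\big(G_\xi(\alpha)\ge\beta\ \text{ or }\ G_\xi(\beta)\le\alpha\big)\in[0,\infty].
$$
We pass to a further subsequence so that all these limits exist. Density of the code enters the lemma only through the implication
$$
n(\alpha,\beta)>0\quad\Longrightarrow\quad n(\alpha',\beta')=\infty\quad\text{whenever }\alpha<\alpha'<\beta'<\beta. \tag{17}
$$

Under (D1), a jump across $(\alpha,\beta)$ is also a jump across $(\alpha',\beta')$ by monotonicity. Any event of positive probability has probability at least $p_N$, so (17) follows.

Under (D2), $G_a(\beta)=\Gamma(q(\beta)-a)$, where $\Gamma$ is the distribution function of $\lambda f(u_0)$. The event $G_\xi(\alpha)\ge\beta$ is a half-line $\{\xi\le t_N\}$. The event $G_\xi(\alpha')\ge\beta'$ contains $\{\xi\le t_N+\alpha'-\alpha\}$. For fixed $\delta>0$, the Gaussian ratio $\Pr(\xi\le t+\delta)/\Pr(\xi\le t)$ tends to infinity as $t\to-\infty$. So if $N$ times the first probability stays bounded away from zero, $N$ times the second tends to infinity. Downward jumps are treated in the same way. This proves (17).

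Let the *fast set* $\mathcal F$ be the union of the open intervals with $n(\alpha,\beta)>0$. It has two properties.

* **(F1)** $N\,E(G_\xi(y)-y)^2\to\infty$, uniformly for $y$ in compact subsets of $\mathcal F$.
* **(F2)** Let $b\in(0,1)\setminus\mathcal F$ and $\delta>0$. The probability of a step from $y\le b-\delta$ to above $b+\delta$, or from $y\ge b+\delta$ to below $b-\delta$, is $o(1/N)$ uniformly in $y$.

For (F1), by (17) each point of $\mathcal F$ has a neighborhood $[\alpha+\delta,\beta-\delta]$ with $n(\alpha,\beta)=\infty$. By monotonicity, a jump across $(\alpha,\beta)$ moves every point of this neighborhood by at least $\delta$. For (F2), choose rationals with $b-\delta<\alpha<b<\beta<b+\delta$. The step in question forces a jump across $(\alpha,\beta)$, and $n(\alpha,\beta)=0$.

Now fix $z$. For a test function $\chi\in C^2[0,1]$ with $\chi(0)=0$, equation (16) gives
$$
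U_N(\beta):=E_\beta\,\chi(B_J)=\langle\chi',\,zR_{N,z}\mathbf 1_{[0,\beta]}\rangle.
$$
These functions have Lipschitz constant at most $\|\chi'\|_\infty$, because $zR_{N,z}$ contracts $L^1$. They therefore converge uniformly to a Lipschitz function $U$, and $U'=zR_z^*\chi'$. Summing the geometric series gives
$$
N(Q-1)U_N=z(U_N-\chi)\ \longrightarrow\ zw\quad\text{uniformly},\qquad w:=U-\chi. \tag{18}
$$
Both $U$ and $w$ depend linearly on $\chi$.

#### 4.2.2 The limit is affine on fast intervals

Let $(b_-,b_+)$ be a component of $\mathcal F$. Start the martingale at $y\in[b_-+\delta,b_+-\delta]$, and let $\tau$ be its exit time from this smaller interval. Its expected total quadratic variation is at most 1, so (F1) gives $E\tau=o(N)$. By (18) and optional stopping,
$$
U_N(y)=E\,U_N(B_\tau)+O(E\tau/N)=E\,U_N(B_\tau)+o(1).
$$
By (F2), the probability that $B_\tau\notin[b_--\delta,b_++\delta]$ is at most $E\tau\cdot o(1/N)=o(1)$. Thus $B_\tau$ lies within $\delta$ of $b_-$ or $b_+$ with probability tending to 1.

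Let $L$ be the affine function that agrees with $U$ at $b_\pm$. Since $E\,L(B_\tau)=L(y)$, we obtain $|U(y)-L(y)|\le2\delta\|\chi'\|_\infty$. Letting $\delta\to0$ shows that $U$ is affine on $[b_-,b_+]$.

#### 4.2.3 A maximum principle

We claim that *$U$ is convex on every open interval on which $w>0$.*

Suppose it is not. Then $U$ rises above one of its chords on some compact subinterval. After a sufficiently small change of the chord's slope, all maximizers of the difference are still interior. For all but countably many slopes the maximizer is unique, because the maximum is a convex function of the slope and has a corner wherever there are two maximizers. Hence there is an affine $L$ such that $U-L$ has a strict local maximum at a point $y_0\in(0,1)$ with $w(y_0)>0$. By 4.2.2, $y_0\notin\mathcal F$.

Choose $y_+>y_0$ such that $U-L<(U-L)(y_0)$ on $(y_0,y_+]$, and such that either $y_+=1$ or $(y_0,y_+)$ contains a point outside $\mathcal F$. This is possible in each of two cases.

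* If points outside $\mathcal F$ accumulate at $y_0$ from the right, any $y_+$ close to $y_0$ will do.
* Otherwise some interval $(y_0,b)$ is a component of $\mathcal F$. On it $U-L$ is affine with negative slope. Take $y_+$ slightly larger than $b$, or $y_+=1$ if $b=1$.

Choose $y_-<y_0$ in the same way, and let $y_N$ maximize $U_N-L$ on $[y_-,y_+]$. Then $y_N\to y_0$. A step from $y_N$ that stays in $[y_-,y_+]$ cannot increase $U_N-L$. By (F2), a step leaves this interval with probability $o(1/N)$. Since $QL=L$ and the functions are uniformly bounded,
$$
N(Q-1)U_N(y_N)\le o(1).
$$
By (18), $w(y_0)\le0$. This contradiction proves the claim.

#### 4.2.4 Symmetry

Take $\chi_0(\beta)=\beta^2$ and two arbitrary test functions $\chi_1,\chi_2$. Denote the corresponding limits by $U_i$ and $w_i$. The martingale property and Taylor's formula give
$$
w_0(\beta)=\lim_N E_\beta(B_J-\beta)^2\ge0,\qquad |w_i|\le\tfrac12\|\chi_i''\|_\infty\,w_0.
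$$
Let $\Omega=\{w_0>0\}$, an open subset of $(0,1)$. By 4.2.3, $U_0$ is locally convex on $\Omega$.

Consider a subinterval of $\Omega$ on which $\gamma_-<w_i/w_0<\gamma_+$ for constants $\gamma_\pm$. Applying 4.2.3 to the test functions $\chi_i-\gamma_-\chi_0$ and $\gamma_+\chi_0-\chi_i$ shows that $U_i''$ is a locally finite signed measure there, with
$$
\gamma_-U_0''\le U_i''\le\gamma_+U_0''.
$$
Since $w_i/w_0$ is continuous, it follows that $U_i''=(w_i/w_0)\,U_0''$ on $\Omega$. In particular, $w_1U_2''=w_2U_1''$.

On each component of $\Omega$, the function $w_1U_2'-w_2U_1'$ therefore has distributional derivative $w_1'U_2'-w_2'U_1'$. It tends to zero at both ends, because the $w_i$ vanish there and the $U_i'$ are bounded. Outside $\Omega$ we have $w_i=0$, so $w_i'=0$ almost everywhere on that set. Consequently
$$
0=\int_0^1(w_1'U_2'-w_2'U_1')\,d\beta=\langle\chi_2',U_1'\rangle-\langle\chi_1',U_2'\rangle.
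$$
Since $U_i'=zR_z^*\chi_i'$ and $C^1[0,1]$ is dense in $L^2$, the operator $R_z$ is self-adjoint. This proves the lemma.

### 4.3 Derivation of the forgetting curves

We prove Result 1, working along a subsequence given by the lemma.

*Compactness.* By (13), $\int_0^\infty s_N^2\,dt\le1$. By (13) and (14), $\sum_{K\ge M}(\rho(K+j)-\rho(K))^2\le j/M$. Hence
$$
\int_\varepsilon^\infty\big(s_N(t+\delta)-s_N(t)\big)^2dt\le\frac{N\delta}{\lfloor N\varepsilon\rfloor}.
$$
By the Kolmogorov–Riesz criterion, a further subsequence of $s_N$ converges to some $s_\infty$, weakly in $L^2(0,\infty)$ and strongly on compact subsets.

The monotone functions $h_N$ satisfy $|h_N(y)|\le\min(y,1-y)^{-1/2}$. We may therefore assume that $h_N\to h$ almost everywhere. Being bounded in $L^2$, they converge in $L^{4/3}$ and weakly in $L^2$, and $\|h\|\le1$.

*Spectral representation.* The limits satisfy the resolvent identity and $0\le R_1\le1$, so $R_z=R_1(1+(z-1)R_1)^{-1}$. Write the spectral variable of $R_1$ as $1/(1+\omega)$, with $\omega\in[0,\infty]$. Then $R_z$ acts as multiplication by $1/(z+\omega)$. Let $\nu$ be the spectral measure of $h$. It has total mass $\|h\|^2$. Put $\theta=\nu((0,\infty))\le1$.

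*Laplace transforms.* Expanding (15),
$$
\sqrt N\,\ell(R_{N,z}h_N)=\int_0^\infty(1+z/N)^{-\lfloor Nt\rfloor-1}s_N(t)\,dt\ \longrightarrow\ \hat s(z):=\int_0^\infty e^{-zt}s_\infty(t)\,dt. \tag{19}
$$
The limit is unchanged if $h_N$ on the left is replaced by $h$. To see this, write $\sqrt N\,\ell(R_{N,z}\varphi)=E[S_N\,\varphi(Y_0)]$, where
$$
S_N=\sum_{j\ge0}d_j\,\xi_{-j},\qquad d_j=N^{-1/2}(1+z/N)^{-j-1}.
$$
We have $\sum_jd_j^2\le1/(2z)$ and $d_j^2\le1/N$. Thus $E\,S_N^4\le3/(4z^2)+E\xi^4/(2zN)$, which is bounded. Hölder's inequality and $\|h_N-h\|_{4/3}\to0$ justify the replacement.

*The measure $\mu$.* Apply (12) to a finite real combination $\varphi=\sum_i\gamma_iR_{N,z_i}h$. Multiply by $N$ and use $N(1-P)R_{N,z}=1-zR_{N,z}$. Strong convergence of the resolvents gives
$$
\Big(\sum_i\gamma_i\,\hat s(z_i)\Big)^2\le\int_{(0,\infty)}\Big(\sum_i\gamma_i\,\frac{\sqrt{2\omega}}{z_i+\omega}\Big)^2d\nu(\omega).
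$$
The points $\omega=0$ and $\omega=\infty$ contribute nothing to the limit. So the assignment $\sqrt{2\omega}/(z+\omega)\mapsto\hat s(z)$ defines a linear functional of norm at most 1 on a subspace of $L^2((0,\infty),\nu)$. By the Riesz representation theorem, it is given by a function $\psi$ of norm at most 1. Put $d\mu=\psi\,d\nu$ on $(0,\infty)$. Then
$$
\hat s(z)=\int\frac{\sqrt{2\omega}}{z+\omega}\,d\mu(\omega),\qquad |\mu|\big((0,\infty)\big)\le\sqrt\theta. \tag{20}
$$
Uniqueness of the Laplace transform gives (6).

### 4.4 Very old tokens and the case of equality

We complete the proof of Result 2. Take a subsequence that realizes the upper limit in (8), and refine it as in 4.3. Fix $\varepsilon>0$ and a large integer $A$, and split the sum in (8) at $\varepsilon N$ and at $M=AN$.

In the limit, the first part is at most $\varepsilon\sup I$. The second part converges to $\int_\varepsilon^AI(s_\infty)\,dt$, which is bounded by (9). It remains to bound the third part.

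Fix $z>0$, and put $\Pi=zR_{N,z}$ and $\tilde\rho(K)=E\rho(K+J)=\ell(P^K\Pi h_N)$. By (13), (14) and Jensen's inequality,
$$
\sum_{K\ge M}\big(\rho(K)-\tilde\rho(K)\big)^2\le\|P^M(1-\Pi)h_N\|^2\le\frac1{zA}.
$$
It also follows that
$$
\sum_{K\ge M}\rho(K)^2\le\|P^Mh_N\|^2\le\big(\|\Pi h_N\|+(zA)^{-1/2}\big)^2.
$$
Since $\sum_j\Pr(J=j)^2\le z/N$, we have $\sqrt N\,\tilde\rho(K)\le\sqrt z$. At any lag with $s(K)>2\sqrt z$, therefore, $\rho(K)\le2(\rho(K)-\tilde\rho(K))$. Write $c_\delta=\sup_{0<s\le\delta}I(s)/s^2$, which is finite also for $\delta=\infty$. Separating the lags with $s(K)\le2\sqrt z$ from the others,
$$
\frac1N\sum_{K\ge M}I(s(K))\le c_{2\sqrt z}\big(\|\Pi h_N\|+(zA)^{-1/2}\big)^2+\frac{4c_\infty}{zA}. \tag{21}
$$

Now $\Pi h\to zR_zh$ strongly. The remainder $\Pi(h_N-h)$ tends to zero in $L^{4/3}$ and is bounded in $L^2$, so it tends to zero weakly. Its squared norm is at most $\|h_N-h\|^2\to1-\|h\|^2$. Hence
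$$
\limsup_N\|\Pi h_N\|^2\le\|zR_zh\|^2+1-\|h\|^2.
$$
As $z\to0$, the right-hand side tends to $\nu(\{0\})+1-\|h\|^2\le1-\theta$.

Let $N\to\infty$, then $A\to\infty$, and then $z,\varepsilon\to0$. With $r=\int e_\omega\,d|\mu|$, equations (9), (20) and (21) give
$$
\limsup_N\frac1N\sum_KI(s(K))\le C[I]\int_0^\infty r^2dt+c[I](1-\theta)\le C[I]\,\theta+c[I](1-\theta)\le C[I]. \tag{22}
$$
This proves (8).

Suppose that $c[I]<C[I]$ and equality holds. Then (22) forces $\theta=1$ and $\int r^2dt=1$. For $\omega\ne\omega'$ we have $\int e_\omega e_{\omega'}\,dt=2\sqrt{\omega\omega'}/(\omega+\omega')<1$, so $|\mu|$ must be a unit point mass. Since $s_\infty\ge0$, this means $s_\infty=e_\omega$ for some $\omega$.

Put $\lambda=e^{-\omega/N}$. The normalized linear state $\sqrt{1-\lambda^2}\sum_K\lambda^K\xi_{-K}$ and the output $h_N(Y_0)$ both have second moment 1. Their expected product is
$$
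\sqrt{1-\lambda^2}\sum_K\lambda^K\rho(K)\ \longrightarrow\ \int_0^\infty e_\omega s_\infty\,dt=1.
$$
Their mean square distance therefore tends to zero. Every subsequence has a further subsequence of this kind, which proves the last statement of Result 2.

### 4.5 Large alphabets

Put $s_D=\sqrt{2\ln D}$ and $Z^*=\max_{d\le D}Z_d$. A Gaussian change of measure and symmetry give $D\,p_{corr}(s)=E\,e^{sZ^*-s^2/2}$. The standard bounds $EZ^*\le s_D$ and $E\,e^{s(Z^*-EZ^*)}\le e^{s^2/2}$ imply $1\le D\,p_{corr}(s)\le e^{s\,s_D}$.

Bounding relative entropy by the chi-square divergence, we find for $s\le s_D/8$ that
$$
I_D(s)\le\frac{(e^{s\,s_D}-1)^2}{(D-1)\ln2}\le\varepsilon_D\,s^2,\qquad \varepsilon_D=\frac{2\sqrt D\,\ln D}{(D-1)\ln2}\to0.
$$
In particular, $c[I_D]\to0$.

Next, $Z^*/s_D\to1$ in probability and $I_D=p_{corr}\log_2D+O(1)$. The uniformly bounded, nondecreasing functions $i_D(\sigma)=I_D(\sigma s_D)/s_D^2$ therefore converge to $i(\sigma)=\mathbf 1\{\sigma>1\}/(2\ln2)$ for $\sigma\ne1$. Together with the bound near zero, this gives $\sup_\sigma i_D(\sigma)/\sigma^2\to1/(2\ln2)$.

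Uniformly in $a>0$,
$$
\frac2{a^2}\int_0^a|i_D-i|\,\frac{d\sigma}\sigma\le\varepsilon_D+2\int_{1/8}^\infty|i_D-i|\,\frac{d\sigma}{\sigma^3}\ \longrightarrow\ 0.
$$
By (7), $C[I_D]\to(2\ln2)^{-1}\sup_{a\ge1}2a^{-2}\ln a=1/(2e\ln2)$. This proves (11).

### 4.6 Normal approximation of the dot products

We prove Result 3. Put $X=h_N(Y_0)$, so that $EX^2=1$ and $EX^4$ is bounded. Choose $L_N\to\infty$ with $L_N^4\,E\xi^4=o(N)$.

The variables $\xi_{-K}^2-1$ are orthogonal. For $V=X^2$ and for $V=X^2\mathbf 1\{|X|>L_N\}$, Bessel's inequality gives
$$
\sum_K\big(E[(\xi_{-K}^2-1)V]\big)^2\le E\xi^4\;EX^4=o(N).
$$
Also $\sum_K\rho(K)^2\le1$. Outside a set of $o(N)$ lags, these two covariances and $\rho(K)$ are therefore uniformly $o(1)$.

Take any sequence of lags outside that set. Let $\xi^{(1)}=\xi_{-K}$, and let $\xi^{(2)},\dots,\xi^{(D)}$ be the independent distractor components. The vector $(\xi^{(d)}X)_{d\le D}$ has mean $(\rho(K),0,\dots,0)$, and its covariance matrix tends to the identity. It satisfies Lindeberg's condition, because for each $d$ and $\varepsilon>0$,
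$$
E\big[(\xi^{(d)}X)^2;\ |\xi^{(d)}X|>\varepsilon\sqrt N\big]\le E\big[(\xi^{(d)}X)^2;\ |X|>L_N\big]+\frac{L_N^4\,E\xi^4}{\varepsilon^2N}\ \longrightarrow\ 0.
$$

The normalized dot products $(H_1,\dots,H_D)$ are $N^{-1/2}$ times a sum of $N$ independent copies of this vector. Thus $(H_1-s(K),H_2,\dots,H_D)$ converges in distribution to a standard normal vector. The variable $\max_{d\ge2}H_d-(H_1-s(K))$ has a continuous limit distribution, so its distribution function converges uniformly. Evaluating it at $s(K)$ shows that the accuracy is $p_{corr}(s(K))+o(1)$, for any rule that breaks ties.
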